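# A Short Proof of the k/ε Bound for Private Fourier Perturbation, Using Spherical Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Rastogi and Nath says that n queries, each of sensitivity at most 1, can be answered under ε-differential privacy with expected error at most k/ε per query, plus the error of keeping only k Fourier coefficients. We give a short, self-contained proof of this guarantee for every set of k frequencies, with the constant as stated.

Our algorithm replaces their independent Laplace noise by one spherically symmetric noise vector. Privacy then follows from the triangle inequality. For their truncation with k < n/2, accuracy follows from one observation: cyclic shifts preserve the noise, so all queries receive equal error. A further short calculation covers all other frequency sets. The theorem as printed needs repair: its noise scale is not private, and the published correction of that scale violates its error constant.

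For sum queries, we also show that users can generate the new noise themselves, at twice the noise bound. This secondary result assumes that at least half the users are honest, exact real arithmetic without overflow, and fresh pads from a trusted setup.

## 1 Introduction

Suppose a health service publishes, on each of n days, the number of its users above a given weight. One person can affect all n counts, so the standard Laplace mechanism [5] adds noise of size n/ε to each. Rastogi and Nath [12] observed that such a series is often close to a sum of a few Fourier modes, and that it suffices to release those. Their main theorem (Theorems 4.1 and 4.2 of [12], taken together) is the following guarantee.

> If each of n queries has sensitivity at most 1, they can be answered under ε-differential privacy with expected error at most k/ε + REᵢ in the i-th answer. Here REᵢ is the error at position i caused by keeping only the first k Fourier coefficients.

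Their algorithm, FPA_k, adds independent Laplace noise to each retained coefficient. Its analysis has two problems, summarized in Table 1 and verified in Appendix A. The first was already known [3, 10].

| Noise | ε-private | Error at most k/ε + REᵢ |
|---|---|---|
| Laplace, at the scale printed in [12] | No | Claimed in [12] |
| Laplace, rescaled by √n | Argued in [3] | Fails for k = 2 |
| Spherical (this paper) | Yes | Yes, for every k |

*Table 1: Three choices of noise.*

We keep the guarantee and change the noise, with the following results.

► We prove the guarantee for every set of k frequencies (Theorems 4.1 and 4.2). The proof invokes no earlier privacy theorem. For the truncation of [12] with k < n/2, it needs no Fourier coordinates, no L₁ sensitivity and no variance calculation.

► We split the noise into shares that users draw independently, so the algorithm remains usable for distributed sum queries (Section 5). Our protocol needs a fresh trusted setup for each query sequence, whereas the keys in [12] are reusable. It is therefore not a full-strength replacement for the cryptographic part of [12].

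The noise distribution and its privacy argument are due to Hardt and Talwar [7], and the distribution also appears in another part of [12]. Our contribution is the way it shortens the per-query analysis. Section 6 gives details.

## 2 Preliminaries

### 2.1 Problem Setup

A database $I$ holds the data of a set of users. Two databases are *neighbors* if one arises from the other by removing one user's data. A query sequence $Q=(Q_1,\dots,Q_n)$ maps databases to $\mathbb R^n$. We write $|\cdot|_1$ and $|\cdot|_2$ for the $L_1$ and $L_2$ norms.

### 2.2 Privacy and Error

**Definition 2.1 (Privacy [5]).** An algorithm is *ε-differentially private* if, for any two neighboring inputs, the probabilities of each output event are within a factor $e^\epsilon$ of each other.

This property survives *post-processing*, that is, applying a randomized map that does not consult the data. To see this, condition on the randomness of the map.

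**Definition 2.2 (Sensitivity and error).** The sensitivity $\Delta_2(Q)$ is the supremum of $|Q(I)-Q(I')|_2$ over neighbors $I,I'$. The error of an estimate $\tilde Q$ at position $i$ is $\mathrm{error}_i=\mathbb E|\tilde Q_i-Q_i(I)|$.

If every $Q_i$ has sensitivity at most 1, as normalized in [12], then $\Delta_2(Q)\le\sqrt n$.

## 3 Sketch of the Proof

The retained frequencies determine a subspace $V$ of $\mathbb R^n$, of some dimension $m$. We project the answers onto $V$ and add a noise vector in $V$ with density proportional to $e^{-|z|_2/\lambda}$. Three facts drive the analysis.

1. Projection does not increase distances, so $\lambda=\sqrt n/\epsilon$ suffices for privacy.
2. The noise has mean length $m\lambda$.
3. The noise is invariant under cyclic shifts, so it is spread evenly over the $n$ positions.

Each position therefore receives at most $m\lambda/\sqrt n=m/\epsilon$. What remains is to relate the real dimension $m$ to the number $k$ of complex coefficients.

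## 4 Spherical Fourier Perturbation

### 4.1 Fourier Truncation

The vectors $e_j=n^{-1/2}(e^{2\pi\sqrt{-1}\,ji/n})_{i=1}^n$, for $j\in\mathbb Z_n$, form an orthonormal basis of $\mathbb C^n$. Fix a set $S\subseteq\mathbb Z_n$ of $k\ge1$ frequencies, and let $\Pi_S$ be the orthogonal projection onto the span of $\{e_j: j\in S\}$. The *reconstruction error* of $x\in\mathbb R^n$ is

$$\mathrm{RE}_i(x)=|(\Pi_Sx)_i-x_i|.$$

The definition in [12] is the case $S=\{1,\dots,k\}$. Another common choice is $S=\{0,\dots,k-1\}$.

The complex conjugate of $\Pi_S$ is $\Pi_{-S}$, so

$$P=\Pi_{S\cup-S},\qquad A=\tfrac12(\Pi_S+\Pi_{-S})$$

are real symmetric matrices, and $Ax=\mathrm{Re}\,\Pi_Sx$ for real $x$. The matrix $P$ projects $\mathbb R^n$ orthogonally onto a subspace $V$ of dimension $m=|S\cup-S|$, and $AP=PA=A$. Both matrices commute with the cyclic shift, since every $e_j$ is an eigenvector of the shift. In particular, the shift maps $V$ onto itself.

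### 4.2 The Algorithm

**Algorithm 4.1** (Inputs: sequence $Q$, frequency set $S$, parameter $\lambda>0$)

1. Draw $Z\in V$ with density proportional to $e^{-|z|_2/\lambda}$.
2. Set $Y=PQ(I)+Z$.
3. Return $\tilde Q=AY$.

A ball of radius $r$ in $V$ has volume proportional to $r^m$. Hence $|Z|_2$ has density proportional to $r^{m-1}e^{-r/\lambda}$, a gamma density with mean

$$\mathbb E|Z|_2=m\lambda. \tag{1}$$

The direction of $Z$ is uniform and independent of its length, which also shows how to sample it.

**Theorem 4.1 (Privacy).** *Algorithm 4.1 is ε-differentially private whenever $\lambda\ge\Delta_2(Q)/\epsilon$.*

**Proof.** The density of $Y$ on $V$ is $Ce^{-|y-PQ(I)|_2/\lambda}$, where $C$ does not depend on $I$. Since $P$ is an orthogonal projection, neighbors satisfy $|PQ(I)-PQ(I')|_2\le\Delta_2(Q)\le\epsilon\lambda$. By the triangle inequality, their densities are within a factor $e^\epsilon$ at every $y$. Step 3 is post-processing. ∎

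### 4.3 Analyzing Accuracy

**Theorem 4.2 (Utility).** *For every set $S$ of $k$ frequencies and every position $i$, Algorithm 4.1 satisfies*

$$\mathrm{error}_i\le k\lambda/\sqrt n+\mathrm{RE}_i(Q(I)).$$

*In particular, if each query has sensitivity at most 1, then $\lambda=\sqrt n/\epsilon$ gives ε-differential privacy and $\mathrm{error}_i\le k/\epsilon+\mathrm{RE}_i(Q(I))$.*

**Proof.** Write $x=Q(I)$, so that $\tilde Q-x=\mathrm{Re}(\Pi_Sx-x)+AZ$. The first term has modulus at most $\mathrm{RE}_i(x)$ at position $i$. It remains to show that

$$\mathbb E|(AZ)_i|\le k\lambda/\sqrt n. \tag{2}$$

*Case 1: $S$ and $-S$ are equal or disjoint.* This includes the truncation of [12] whenever $k<n/2$. Here $A=(k/m)P$. The cyclic shift is an isometry of $V$, so it preserves the law of $Z$, and all coordinates of $Z$ have the same distribution. By Cauchy–Schwarz and (1),

$$\mathbb E|(AZ)_i|=\frac km\cdot\frac{\mathbb E|Z|_1}{n}\le\frac km\cdot\frac{\mathbb E|Z|_2}{\sqrt n}=\frac{k\lambda}{\sqrt n}.$$

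*Case 2: all other $S$.* Now $m\ge2$. On $V$, the matrix $A$ has eigenvalues $1$ and $\frac12$, with multiplicities $p$ and $q$, say. Then $m=p+q$ and $k=\operatorname{tr}A=p+q/2$. The rows $a_i$ of $A$ lie in $V$ and are shifts of one another, so

$$|a_i|_2^2=\operatorname{tr}(A^2)/n=(p+q/4)/n.$$

Project the uniform direction $Z/|Z|_2$ onto a plane in $V$ containing $a_i$. The projection has a length $\rho$ with $\mathbb E\rho^2=2/m$, and makes a uniform angle $\phi$ with $a_i$. The variables $|Z|_2$, $\rho$ and $\phi$ are independent. Using (1), $\mathbb E|\cos\phi|=2/\pi$ and $\mathbb E\rho\le\sqrt{2/m}$, we get

$$\mathbb E|(AZ)_i|=|a_i|_2\cdot m\lambda\cdot\frac2\pi\,\mathbb E\rho\le\frac2\pi\sqrt{(p+q)(2p+q/2)}\;\frac{\lambda}{\sqrt n}.$$

The two factors under the root sum to $3k$, so the root is at most $3k/2$. Since $3/\pi<1$, this proves (2). ∎

This completes the proof of the main theorem.

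## 5 Distributed Noise Generation

Independent Laplace noise can be generated without a server that sees the data [1, 12]. This section shows that spherical noise can be too. Section 4 does not depend on it.

Let $Q(I)=\sum_{u=1}^Ux_u$, where user $u$ computes $x_u\in\mathbb R^n$ from her own data. A user whose data is removed still takes part, with $x_u=0$. A fixed set $H$ of at least $h=\lceil U/2\rceil$ users is honest. The others and the aggregator may collude and behave arbitrarily. The query and all parameters are fixed publicly in advance, and arithmetic is exact.

### 5.1 Noise Shares

User $u$ independently draws a standard Gaussian vector $N_u$ in $V$ and a gamma variable $G_u$ with shape $(m+1)/(2h)$ and scale $2\lambda^2$. Her share is $\xi_u=\sqrt{G_u}\,N_u$.

**Proposition 5.1.** *The sum of any $h$ shares has the same law as $Z$.*

The proof is in Appendix B.

### 5.2 Protocol for the Noisy Sum

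Identify $V$ with $\mathbb R^m$ by an orthonormal basis, and fix a modulus $M>0$.

**Algorithm 5.1**

1. A trusted setup, which sees no data, gives the users private pads $w_u\in(\mathbb R/M\mathbb Z)^m$. These are uniform subject to $\sum_uw_u=0$ and are used only once.
2. User $u$ sends $y_u=Px_u+\xi_u+w_u \bmod M$.
3. The aggregator represents $\sum_uy_u$ in $[-M/2,M/2)^m$ and applies $A$.

Each user sends one message of $m\le2k$ numbers, and her number of operations does not depend on $U$.

**Theorem 5.1 (Privacy).** *In this model, if $\lambda\ge\Delta_2(Q)/\epsilon$, the joint view of the aggregator and the dishonest users is ε-differentially private with respect to each honest user's data.*

**Proof.** Honest users receive nothing after the setup. The coalition therefore learns only its own pads and the honest messages. Given its pads, the honest pads are uniform subject to having a known sum $W$. Conditioning also on the shares, we see that the honest messages are uniform subject to having sum $W+T \bmod M$, where

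$$T=\sum_{u\in H}Px_u+\sum_{u\in H}\xi_u.$$

So the view is a post-processing of $T$. By Proposition 5.1, $T$ is distributed as the vector $Y$ of Algorithm 4.1 on the honest data, plus independent noise from $|H|-h$ further shares. The proof of Theorem 4.1 shows that $Y$ is private. ∎

**Theorem 5.2 (Utility).** *Suppose all parties follow Algorithm 5.1, and put $\xi=\sum_u\xi_u$. Whenever $PQ(I)+\xi\in[-M/2,M/2)^m$, the output is $AQ(I)+A\xi$. Moreover $\mathbb E|(A\xi)_i|\le2k\lambda/\sqrt n$ for all $i$. If $l$ users misreport $x_u$, each by at most $\Delta_2(Q)$ in $L_2$ norm, then $AQ(I)+A\xi$ moves by at most $l\Delta_2(Q)$ in that norm.*

**Proof.** The pads cancel, which gives the first claim. If $U=2h$, then $\xi$ is a sum of two copies of $Z$, and (2) gives the second claim. If $U=2h-1$, add one more independent share. It has mean zero, so by Jensen's inequality it cannot decrease $\mathbb E|(A\xi)_i|$. The last claim holds because $A$ has operator norm at most 1. ∎

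## 6 Related Work

**Fourier perturbation.** The shortest earlier argument we know is that of [12], once its normalization is repaired. It applies Parseval's identity, converts $L_2$ sensitivity to $L_1$ sensitivity, and invokes the Laplace mechanism. It then inverts the transform, sums variances and applies Jensen's inequality. That argument is already short, so our saving is modest. However, it gives the constant $\sqrt2$ in place of 1 (Appendix A).

The scaling error was noted by Kellaris and Papadopoulos [10] and by Bozkir et al. [3], who give a corrected privacy proof. Other variants appear in [2, 11]. Fawaz et al. [6] treat general linear filters under approximate differential privacy.

**Spherical noise.** Step 1 of Algorithm 4.1 is the Euclidean case of the K-norm mechanism of Hardt and Talwar [7]; see also [9]. The proof of Theorem 4.1 is their argument, and (1) is standard.

The closest earlier use is in Section 6.1 of [12] itself. There the same distribution arises while choosing $k$ privately. It is sampled as a gamma mixture of Gaussians, following Blæsild, and only its total $L_2$ error is analyzed. To our knowledge, the per-query argument of Theorem 4.2 has not appeared before.

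**Distributed protocols.** Ács and Castelluccia [1] combine gamma shares of Laplace noise with cancelling masks, and [8] reviews and extends divisible noise. Proposition 5.1 applies that idea to the gamma mixture above. Zero-sum pads go back to Chaum [4]. Shi et al. [13] derive pads from reusable keys. Using their method here would require discretizing the shares, which we have not analyzed.

## 7 Conclusion

With spherical noise, the guarantee of Rastogi and Nath holds as stated for every choice of $k$ frequencies. The factor $k$ comes from the mean length of the noise, which grows linearly with dimension. Shift symmetry turns that length into a bound for each query.

## A The Original Noise

FPA_k perturbs the unnormalized coefficients $F_j=\sum_ie^{2\pi\sqrt{-1}\,ji/n}Q_i(I)$ for $j=1,\dots,k$. The treatment of complex values is left open in [12]. We assume that each real part receives independent Laplace noise of scale $b$. The two examples below hold whatever independent noise the imaginary parts receive. In both, $Q$ sums user series in $[-1,1]^n$, so $\Delta_2(Q)=\sqrt n$.

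**The printed scale is not private.** Take $k=1$, $n\ge5$ and $b=\sqrt k\,\Delta_2(Q)/\epsilon=\sqrt n/\epsilon$. Adding a user with series $\cos(2\pi i/n)$ moves $F_1$ by $n/2$. The output determines the noisy coefficient, so the privacy loss is at least $\epsilon\sqrt n/2>\epsilon$.

**The corrected scale violates the constant.** Take $k=2$ and the scale of [3], namely $b=\sqrt{nk}\,\Delta_2(Q)/\epsilon=\sqrt2\,n/\epsilon$. Let $Q(I)=0$, so the reconstruction error vanishes. At position $n$, the real part of the output is $(L_1+L_2)/n$, where $L_1,L_2$ are the Laplace variables. Their sum has density $(1+|t|/b)e^{-|t|/b}/(4b)$ and mean absolute value $3b/2$. Hence

$$\mathrm{error}_n\ge\frac{3}{\sqrt2\,\epsilon}>\frac2\epsilon.$$

**What the original argument gives.** Suppose $S$ and $-S$ are equal or disjoint, and let $\lambda=\Delta_2(Q)/\epsilon$. Replace $Z$ in Algorithm 4.1 by independent Laplace noise of scale $\sqrt m\,\lambda$ in an orthonormal basis of $V$. The coordinates of $PQ$ in that basis have $L_1$ sensitivity at most $\sqrt m\,\Delta_2(Q)$, so the Laplace mechanism [5] gives privacy. Since $P_{ii}=m/n$, the variance of $(AZ)_i$ is $(k/m)^2\cdot2m\lambda^2\cdot m/n=2k^2\lambda^2/n$. For normalized queries, Jensen's inequality then gives $\mathrm{error}_i\le\sqrt2\,k/\epsilon+\mathrm{RE}_i(Q(I))$.

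## B Proof of Proposition 5.1

Given the variables $G_u$, the sum of $h$ shares is a centered Gaussian in $V$ with variance $G=\sum G_u$ in each direction. Gamma shapes add, so $G$ has density proportional to $g^{(m-1)/2}e^{-g/2\lambda^2}$. At a point of length $r$, the density of the sum is therefore proportional to

$$\int_0^\infty g^{(m-1)/2}e^{-g/2\lambda^2}\,g^{-m/2}e^{-r^2/2g}\,dg=2f(r),\qquad f(r)=\int_0^\infty e^{-s^2/2\lambda^2-r^2/2s^2}\,ds.$$

For $r>0$, differentiate under the integral and make the classical Cauchy–Schlömilch substitution $t=\lambda r/s$. It exchanges the two terms of the exponent, so

$$f'(r)=-\int_0^\infty\frac r{s^2}\,e^{-s^2/2\lambda^2-r^2/2s^2}\,ds=-\frac1\lambda\int_0^\infty e^{-r^2/2t^2-t^2/2\lambda^2}\,dt=-\frac{f(r)}\lambda.$$

Thus $f(r)$ is proportional to $e^{-r/\lambda}$, and the sum has the density of $Z$. ∎
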